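\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Kh}{\mathsf{Kh}}
\newcommand{\EAL}{\ensuremath{\mathsf{EAL}}}
\newcommand{\ELKh}{\ensuremath{\mathsf{ELKh}}}
\newcommand{\KBP}{\mathtt{KBP}}
\newcommand{\SLKHC}{\ensuremath{\mathbb{SLKHC}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\at}[1]{\lVert #1\rVert}
\newcommand{\ite}[3]{#1\,?\,#2:#3}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
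\DeclareMathOperator{\WP}{wp}

\title{Knowing How to Plan, without Execution Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang proved that, over finite models with perfect recall, the multi-agent logic of knowing how with knowledge-based plans has PTIME model checking and a sound and complete axiomatization. We give a short, self-contained proof of both results. They follow from one description of know-how on these models as a least fixed point, which we obtain directly from the weakest preconditions of plans. The proof uses no execution trees, policies or bisimulations.
\end{abstract}

\section{Introduction}

In planning-based logics of knowing how \cite{Wang18,FHLW17,LW21a}, the formula $\Kh_i\phi$ says that agent $i$ has one plan that achieves $\phi$ from all the states she considers possible. In \emph{Knowing How to Plan} \cite{LW21}, Li and Wang take plans to be finite programs that branch on the agent's knowledge, and they allow goals that speak of know-how in turn. Their main results (Theorems 24, 26 and 35 there) concern \emph{finite models with perfect recall}: model checking is in PTIME, and the proof system \SLKHC\ of Table~\ref{tab} is sound and complete.

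The main obstacle is that a plan is a piece of syntax. An algorithm can choose an action for each belief state, but a plan can tell two belief states apart only by testing a formula. Li and Wang therefore translate between plans and execution trees, and between plans and policies for a nondeterministic planning problem. The translations back to plans are correct up to bisimulation, so a Hennessy--Milner theorem and the bisimulation invariance of know-how are needed as well. We show that these steps can be dropped.

\subsection{Know-how as a closure operator}

Call a set $Z$ of states \emph{closed} for an agent if it contains every belief state from which a single action of hers is sure to lead into $Z$. On a finite model with perfect recall, we prove that
\begin{center}
\emph{the truth set of $\Kh_i\phi$ is the least closed set containing the truth set of $\K_i\phi$.}
\end{center}
One inclusion is an induction on plans. For the other, suppose that a plan $\pi$ reaches the goal from a set $Z$ defined by a formula $\K_i\theta$. Put in front of $\pi$ the instruction ``do $a$ unless $\K_i\theta$''. The new plan still works from $Z$, and it also works from the belief states that $a$ sends into $Z$. The enlarged set is again defined by a formula, since tests may mention actions. Thus each step supplies the test for the next one, and we never have to ask which belief states can be told apart.

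\begin{example}
An agent cannot distinguish $s_1$ from $s_2$, but she recognizes each of the other states $t_1,t_2,g$. Her goal $p$ holds only at $g$, and the transitions are
\[
s_1\xrightarrow{a}t_1\xrightarrow{b}g,\qquad s_2\xrightarrow{a}t_2\xrightarrow{c}g .
\]
Start from $\{g\}$, and add $t_1$ using $b$, then $t_2$ using $c$, then $s_1,s_2$ using $a$. If $\K_i\theta_0,\K_i\theta_1,\K_i\theta_2$ define the first three of these four sets, the resulting plan is
\[
(\ite{\K_i\theta_2}{\epsilon}{a});(\ite{\K_i\theta_1}{\epsilon}{c});(\ite{\K_i\theta_0}{\epsilon}{b}),
\]
where $\ite{\K_i\theta}{\epsilon}{a}$ is the instruction above. It achieves $p$ from all five states.
\end{example}

For finite models with perfect recall, the paper provides the following.
\begin{itemize}
\item A proof of the fixed point description from two short lemmas (Lemmas~\ref{lem.upper} and~\ref{lem.lower}).
\item PTIME model checking, with the formula counted as part of the input.
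\item Soundness and completeness of \SLKHC, and decidability, with no further reasoning about compound plans.
\end{itemize}

\subsection{Related work}

The definitions and the results reproved here are those of \cite{LW21}. Our two lemmas and Theorem~\ref{thm.fix} take the place of its Propositions 6, 7, 10, 13, 14, 17, 21 and 22, whose proofs are omitted there. They also replace its Lemma 23, its appeal to the correctness of a planning algorithm, and the arguments on trees in its soundness proof and truth lemma. The canonical model is not new. Up to small changes it is that of Fervari, Herzig, Li and Wang \cite{FHLW17} and of \cite{LW21}, and the derivations in Proposition~\ref{prop.can} follow theirs. What gets shorter in the completeness proof is the passage from these derivations to the semantics of plans.

Fixed point accounts of ability are familiar, for instance in the situation calculus \cite{LLLS00}. The backward iteration that we use for model checking is the strong planning algorithm of Cimatti et al.\ \cite{CPRT03}, which \cite{LW21} also uses. Jamroga, Knapik and Kurpiewski \cite[Proposition 5]{JKK17} use essentially the same fixed point, written in the alternating epistemic $\mu$-calculus \cite{BJ11}, as a lower bound for strategic ability. Wang and de Haan \cite{WdH26} compute distributed know-how \cite{LiuW25} bottom-up by such a fixed point, and prove correctness by ranks and lengths of executions. In \cite{JKK17,WdH26}, as in \cite{FHLW17} and in Li's tableau method \cite{Li23}, strategies are functions on belief states, so the problem of writing them as programs does not arise. Weakest preconditions are due to Dijkstra \cite{Dij75}, and the idea of one plan that serves all solvable initial states goes back to Schoppers \cite{Sch87}. Our contribution is to combine these ideas so that the fixed point, a formula defining it and a plan realizing it are obtained together.

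Li and Wang also treat single-agent know-how for many classes of programs \cite{LW21a}, and a journal sequel to \cite{LW21} adds a temporal operator \cite{LW24}. We do not cover these variants. We have not consulted the proofs in those two articles, so our detailed comparison is with \cite{LW21}.

\paragraph{Structure of the paper}
Section~\ref{sec.pre} recalls the models and the language of tests. Section~\ref{sec.plans} recalls plans and proves the two lemmas. Section~\ref{sec.mc} derives the fixed point theorem and the model checking bound, Section~\ref{sec.ax} treats the proof system, and Section~\ref{sec.conc} concludes.

\section{Preliminaries}\label{sec.pre}

Fix a set $\BP$ of propositional letters and a set $\Ag$ of agents.

\begin{definition}[Model]
A \emph{model} $\M$ consists of a non-empty set $W$ of states, a valuation $V:W\to 2^{\BP}$, an equivalence relation $\sim_i$ on $W$ and a set $\Act_i$ of actions for each $i\in\Ag$, and a relation $Q(a)\subseteq W\times W$ for each $a\in\Act=\bigcup_i\Act_i$. The sets $\Act_i$ may overlap. The model is \emph{finite} if $W$ is.
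\end{definition}

\paragraph{Notations}
We write $Q(a)(s)$ for the set of $a$-successors of $s$. The $\sim_i$-class $[s]^i$ of $s$ is called an \emph{$i$-belief-state}. For $X\subseteq W$ put
\[
k_iX=\{s\mid [s]^i\subseteq X\}.
\]
This is the largest union of $i$-belief-states inside $X$. So $k_i$ is monotone and $k_ik_iX=k_iX\subseteq X$.

\begin{definition}[\EAL]
The formulas of \EAL\ are given by
\[
\theta::=\top\mid p\mid\neg\theta\mid(\theta\land\theta)\mid\K_i\theta\mid[a]\theta
\qquad(p\in\BP,\ i\in\Ag,\ a\in\Act),
\]
with the usual abbreviations $\bot,\lor,\to,\langle a\rangle$. Truth sets in $\M$ are defined by the Boolean clauses and
\[
\sem{p}=\{s\mid p\in V(s)\},\qquad
\sem{\K_i\theta}=k_i\sem{\theta},\qquad
\sem{[a]\theta}=\{s\mid Q(a)(s)\subseteq\sem{\theta}\}.
\]
A set of states is \emph{definable} if it equals $\sem{\theta}$ for some $\theta\in\EAL$.
\end{definition}

\begin{definition}[Perfect recall]
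A model has \emph{perfect recall} if the following holds for all $i\in\Ag$ and $a\in\Act_i$: whenever $t\in Q(a)(s)$ and $t'\sim_i t$, there is $s'\sim_i s$ with $t'\in Q(a)(s')$.
\end{definition}

\section{Weakest preconditions of knowledge-based plans}\label{sec.plans}

\begin{definition}[Plans]
The set $\KBP(i)$ of plans of agent $i$ is given by
\[
\pi::=\epsilon\mid a\mid(\pi;\pi)\mid(\ite{\K_i\theta}{\pi}{\pi})
\qquad(a\in\Act_i,\ \theta\in\EAL).
\]
The set $Q(\pi)(s)$ of \emph{outcomes} of $\pi$ at $s$, and \emph{strong executability} at $s$, are defined recursively.
\begin{itemize}
\item $\epsilon$ has the single outcome $s$ and is strongly executable.
\item $a$ has the outcomes $Q(a)(s)$, and is strongly executable iff this set is non-empty.
\item $\pi;\rho$ has the outcomes $\bigcup_{t\in Q(\pi)(s)}Q(\rho)(t)$. It is strongly executable iff $\pi$ is so at $s$ and $\rho$ is so at every $t\in Q(\pi)(s)$.
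\item $\ite{\K_i\theta}{\pi}{\rho}$ behaves in both respects as $\pi$ if $s\in\sem{\K_i\theta}$, and as $\rho$ otherwise.
\end{itemize}
\end{definition}

The \emph{weakest precondition} of $X\subseteq W$ under $\pi$ is
\[
\WP_\pi X=\{s\mid \pi\text{ is strongly executable at $s$ and }Q(\pi)(s)\subseteq X\}.
\]
It is monotone in $X$, and the four clauses above give
\begin{equation}\label{eq.wp}
\begin{aligned}
\WP_\epsilon X&=X,&
\WP_aX&=\{s\mid\emptyset\neq Q(a)(s)\subseteq X\},\\
\WP_{\pi;\rho}X&=\WP_\pi\WP_\rho X,\quad&
\WP_{\ite{\K_i\theta}{\pi}{\rho}}X&=(\WP_\pi X\cap\sem{\K_i\theta})\cup(\WP_\rho X\setminus\sem{\K_i\theta}).
\end{aligned}
\end{equation}
Here and below, unary operators bind more tightly than $\cap$, $\cup$ and $\setminus$.

\begin{definition}[Closure]
A set $Z\subseteq W$ is \emph{$i$-closed} if $k_i\WP_aZ\subseteq Z$ for all $a\in\Act_i$. We write $c_iX$ for the least $i$-closed superset of $X$.
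\end{definition}

The set $c_iX$ exists because $W$ is $i$-closed and, by monotonicity, so is any intersection of $i$-closed sets. The first lemma says that plans cannot do better than this closure.

\begin{lemma}\label{lem.upper}
Let $\M$ have perfect recall and let $Z$ be $i$-closed. For all $\pi\in\KBP(i)$ and $X\subseteq W$, if $k_iX\subseteq Z$ then $k_i\WP_\pi X\subseteq Z$.
\end{lemma}

\begin{proof}
We use induction on $\pi$, for all $X$ at once. The case $\epsilon$ is trivial. For $\pi;\rho$, apply the induction hypothesis to $\rho$ and $X$, and then to $\pi$ and $\WP_\rho X$. A test $\K_i\theta$ is constant on each $i$-belief-state, so
\[
k_i\WP_{\ite{\K_i\theta}{\pi}{\rho}}X\subseteq k_i\WP_\pi X\cup k_i\WP_\rho X\subseteq Z .
\]
Finally, let $a\in\Act_i$ and let $C\subseteq\WP_aX$ be an $i$-belief-state. The $a$-successors of states in $C$ lie in $X$, and by perfect recall they form a union of $i$-belief-states. So they lie in $k_iX\subseteq Z$. Hence $C\subseteq k_i\WP_aZ\subseteq Z$.
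\end{proof}

The second lemma says that, for a definable goal, one plan does as well as the closure.

\begin{lemma}\label{lem.lower}
Let $\M$ be finite, let $G\subseteq W$ be definable and let $i\in\Ag$. There are a definable $i$-closed set $Z$ and a plan $\pi\in\KBP(i)$ such that $k_iG\subseteq Z\subseteq k_i\WP_\pi G$.
\end{lemma}

\begin{proof}
Call $Z$ \emph{good} if there are $\theta\in\EAL$ and $\pi\in\KBP(i)$ with
\[
k_iG\subseteq Z=\sem{\K_i\theta}\subseteq\WP_\pi G .
\]
The set $k_iG$ is good, with $\pi=\epsilon$. As $W$ is finite, there is a maximal good set $Z$, with witnesses $\theta$ and $\pi$. Then $Z=k_iZ\subseteq k_i\WP_\pi G$, and it remains to see that $Z$ is $i$-closed. For $a\in\Act_i$ put
\[
Z'=k_i(Z\cup\WP_aZ)=\sem{\K_i(\K_i\theta\lor(\langle a\rangle\top\land[a]\K_i\theta))},
\qquad
\pi'=(\ite{\K_i\theta}{\epsilon}{a});\pi .
\]
By \eqref{eq.wp} and monotonicity,
\[
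Z=k_iZ\subseteq Z'\subseteq Z\cup\WP_aZ=\WP_{\ite{\K_i\theta}{\epsilon}{a}}Z\subseteq\WP_{\pi'}G .
\]
So $Z'$ is good, and $Z'=Z$ by maximality. Therefore $k_i\WP_aZ\subseteq Z'=Z$.
\end{proof}

\section{Model checking by closure}\label{sec.mc}

\begin{definition}[\ELKh]
The formulas of \ELKh\ are given by
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\mid\Kh_i\phi .
\]
The formula $\Kh_i\phi$ holds at $s$ iff some $\pi\in\KBP(i)$ is strongly executable at every state of $[s]^i$ and all its outcomes at these states satisfy $\phi$. In other words,
\begin{equation}\label{eq.kh}
\sem{\Kh_i\phi}=\bigcup_{\pi\in\KBP(i)}k_i\WP_\pi\sem{\phi}.
\end{equation}
The other clauses are as for \EAL.
\end{definition}

\begin{theorem}[Fixed point]\label{thm.fix}
In a finite model with perfect recall, $\sem{\Kh_i\phi}=c_ik_i\sem{\phi}$ for all $\phi\in\ELKh$ and $i\in\Ag$.
\end{theorem}

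\begin{proof}
Suppose first that $G=\sem{\phi}$ is definable, and take $Z$ from Lemma~\ref{lem.lower}. Then
\[
c_ik_iG\subseteq Z\subseteq\sem{\Kh_i\phi}\subseteq c_ik_iG .
\]
The first inclusion holds because $Z$ is an $i$-closed superset of $k_iG$, and the second by \eqref{eq.kh}. The third follows from \eqref{eq.kh} and Lemma~\ref{lem.upper}, applied to $X=G$ and the $i$-closed set $c_ik_iG$. So the equation holds for $\phi$, and $\sem{\Kh_i\phi}=Z$ is again definable.

The Boolean connectives and the operators $\K_j$ also preserve definability. By induction, every \ELKh-formula therefore has a definable truth set, and the supposition always holds.
\end{proof}

\begin{theorem}[Model checking]\label{thm.mc}
Given an explicitly listed finite model $\M$ with perfect recall and a formula $\phi\in\ELKh$, the set $\sem{\phi}$ can be computed in time polynomial in the sizes of $\M$ and $\phi$.
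\end{theorem}

\begin{proof}
Compute the truth sets of the subformulas of $\phi$, smallest first. By Theorem~\ref{thm.fix}, we only need Boolean operations, $k_i$ and $c_i$. To find $c_iX$, start from $Z=X$ and repeat
\[
Z:=Z\cup\bigcup_{a\in\Act_i}k_i\WP_aZ
\]
until nothing changes. By monotonicity $Z$ stays inside $c_iX$. At the end it is $i$-closed, so it equals $c_iX$. There are at most $|W|+1$ rounds, and each takes polynomial time.
\end{proof}

The formulas and plans of Lemma~\ref{lem.lower} may be long, but the algorithm never writes them down.

\begin{remark}
Perfect recall is a standing assumption in \cite{LW21}. It cannot be dropped from Theorem~\ref{thm.mc} unless $\mathrm{PTIME}=\mathrm{PSPACE}$, for the same reason that know-how with linear plans is hard \cite{DF23}. It is PSPACE-complete to decide whether given complete deterministic automata over a common alphabet accept a common word \cite{Koz77}. We may assume that no transition enters an initial state. Take their disjoint union as a one-agent model, with the letters as actions and $p$ true at the accepting states. Let the initial states form one belief state and all other states a second one. A word maps each belief state into a single belief state. So, by induction on plans, each plan acts on each belief state as a single word does. Conversely, every word is a strongly executable plan. Hence $\Kh_ip$ holds at the initial states iff the automata accept a common word.
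\end{remark}

\section{Axiomatization}\label{sec.ax}

Table~\ref{tab} lists the system of \cite{LW21}. We write $\vdash\phi$ for derivability in it, and call $\phi$ \emph{consistent} if $\nvdash\neg\phi$.

\begin{table}[htbp]
\centering
\begin{tabular}{ll@{\qquad}ll}
\multicolumn{4}{l}{\textbf{Axioms}}\\
\ax{TAUT} & propositional tautologies & \ax{AxKtoKh} & $\K_ip\to\Kh_ip$\\
\ax{DISTK} & $\K_ip\land\K_i(p\to q)\to\K_iq$ & \ax{AxKhtoKhK} & $\Kh_ip\to\Kh_i\K_ip$\\
\ax{T} & $\K_ip\to p$ & \ax{AxKhtoKKh} & $\Kh_ip\to\K_i\Kh_ip$\\
\ax{4} & $\K_ip\to\K_i\K_ip$ & \ax{AxKhKh} & $\Kh_i\Kh_ip\to\Kh_ip$\\
\ax{5} & $\neg\K_ip\to\K_i\neg\K_ip$ & \ax{AxKhbot} & $\neg\Kh_i\bot$\\[1ex]
\multicolumn{4}{l}{\textbf{Rules}}\\
\ax{MP} & from $\phi$ and $\phi\to\psi$ infer $\psi$ & \ax{MONOKh} & from $\phi\to\psi$ infer $\Kh_i\phi\to\Kh_i\psi$\\
\ax{NECK} & from $\phi$ infer $\K_i\phi$ & \ax{SUB} & from $\phi$ infer $\phi[\psi/p]$
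\end{tabular}
\caption{The system \SLKHC}\label{tab}
\end{table}

\begin{theorem}[Soundness]\label{thm.sound}
If $\vdash\phi$, then $\phi$ is valid on finite models with perfect recall.
\end{theorem}

\begin{proof}
Applications of \ax{SUB} can be moved up to the axioms, since the other rules are closed under substitution. So it suffices to check the other rules and all substitution instances of the axioms. The S5 part is valid because $\sim_i$ is an equivalence relation. \ax{AxKhtoKKh} and \ax{MONOKh} are immediate from \eqref{eq.kh}. By Theorem~\ref{thm.fix}, the other four axioms follow from these facts about an arbitrary $X\subseteq W$:
\[
\begin{array}{ll@{\qquad}ll}
\ax{AxKtoKh}: & k_iX\subseteq c_ik_iX, &
\ax{AxKhKh}: & c_ik_ic_ik_iX\subseteq c_ic_ik_iX=c_ik_iX,\\[.5ex]
\ax{AxKhtoKhK}: & c_ik_iX=c_ik_ik_iX, &
\ax{AxKhbot}: & c_ik_i\emptyset=\emptyset .
\end{array}
\]
The last one holds because $\WP_a\emptyset=k_i\emptyset=\emptyset$, so that $\emptyset$ is $i$-closed.
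\end{proof}

For completeness, fix a consistent formula $\phi_0$. Let $\Phi$ consist of its subformulas, together with $\K_i\psi$ for each subformula $\Kh_i\psi$. This set is finite and closed under subformulas. Let $\Phi_i$ consist of the members of $\Phi$ of the form $\K_i\psi$ or $\Kh_i\psi$.

For $w\subseteq\Phi$, let $\widehat w$ be the conjunction of the members of $w$ and the negations of the members of $\Phi\setminus w$. Call $w$ an \emph{atom} if $\widehat w$ is consistent. For a Boolean combination $\alpha$ of members of $\Phi$, let $\at{\alpha}$ be the set of atoms $w$ with $\vdash\widehat w\to\alpha$. By propositional logic, each atom lies in exactly one of $\at{\alpha}$ and $\at{\neg\alpha}$. Hence $\at{\cdot}$ respects the Boolean connectives, and for $\psi\in\Phi$ the set $\at{\psi}$ consists of the atoms containing $\psi$. The disjunction of $\widehat w$ over all atoms $w$ is derivable, so
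\begin{equation}\label{eq.atoms}
\at{\alpha}\subseteq\at{\beta}\quad\text{iff}\quad\vdash\alpha\to\beta .
\end{equation}
In particular, $\at{\phi_0}\neq\emptyset$.

\begin{definition}[Canonical model]
The states of $\M^\Phi$ are the atoms, and
\begin{itemize}
\item $V(w)=w\cap\BP$;
\item $w\sim_iv$ iff $w\cap\Phi_i=v\cap\Phi_i$;
\item $\Act_i=\{(i,\psi)\mid\Kh_i\psi\in\Phi\}$, with $Q(i,\psi)=\at{\Kh_i\psi}\times\at{\K_i\psi}$.
\end{itemize}
\end{definition}

For $\chi\in\Phi_i$, the set $\at{\chi}$ is a union of $i$-belief-states. This applies to the target $\at{\K_i\psi}$ of each action of $i$. So the finite model $\M^\Phi$ has perfect recall, with $s'=s$ in the definition.

\begin{proposition}\label{prop.can}
The following hold in $\M^\Phi$.
\begin{itemize}
\item[(a)] If $\K_i\psi\in\Phi$, then $\at{\K_i\psi}=k_i\at{\psi}$.
\item[(b)] If $\Kh_i\psi\in\Phi$, then $\at{\Kh_i\psi}=c_i\at{\K_i\psi}$.
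\end{itemize}
\end{proposition}

\begin{proof}
We use \eqref{eq.atoms} throughout.

(a) The set $\at{\K_i\psi}$ is a union of $i$-belief-states, and it lies inside $\at{\psi}$ by \ax{T}. This gives $\subseteq$. Conversely, suppose $[w]^i\subseteq\at{\psi}$. Let $\delta$ be the conjunction of the members of $w\cap\Phi_i$ and the negations of the members of $\Phi_i\setminus w$. Then $\at{\delta}=[w]^i$, so $\vdash\delta\to\psi$, and hence $\vdash\K_i\delta\to\K_i\psi$. By \ax{AxKhtoKKh} and \ax{T}, every member of $\Phi_i$ is provably equivalent to a formula of the form $\K_i\chi$. So \ax{4} and \ax{5}, applied to each conjunct, give $\vdash\delta\to\K_i\delta$. Thus $w\in\at{\delta}\subseteq\at{\K_i\psi}$.

(b) \ax{MONOKh} and \ax{AxKhtoKhK} give the rule
\begin{equation}\label{eq.rule}
\text{if }\vdash\K_i\chi\to\alpha,\text{ then }\vdash\Kh_i\chi\to\Kh_i\alpha .
\end{equation}
First we show $\subseteq$. If $\at{\K_i\psi}$ is empty, then so is $\at{\Kh_i\psi}$, by \eqref{eq.rule} with $\alpha=\bot$ and \ax{AxKhbot}. Otherwise, the definition of $Q(i,\psi)$ gives
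\[
\at{\Kh_i\psi}=k_i\WP_{(i,\psi)}\at{\K_i\psi}\subseteq c_i\at{\K_i\psi}.
\]
For $\supseteq$, the set $\at{\Kh_i\psi}$ contains $\at{\K_i\psi}$ by \ax{AxKtoKh}, so it suffices to show that it is $i$-closed. Let $(i,\chi)\in\Act_i$ and $w\in\WP_{(i,\chi)}\at{\Kh_i\psi}$. Then $w\in\at{\Kh_i\chi}$ and $\at{\K_i\chi}\subseteq\at{\Kh_i\psi}$. By \eqref{eq.rule} and \ax{AxKhKh} we get $\vdash\Kh_i\chi\to\Kh_i\psi$, so $w\in\at{\Kh_i\psi}$.
\end{proof}

\begin{theorem}[Completeness]\label{thm.complete}
If $\phi\in\ELKh$ is valid on finite models with perfect recall, then $\vdash\phi$.
\end{theorem}

\begin{proof}
If $\nvdash\phi$, build $\M^\Phi$ for the consistent formula $\phi_0=\neg\phi$. We show by induction that $\sem{\psi}=\at{\psi}$ for all $\psi\in\Phi$. The atomic and Boolean cases are immediate, and the case of $\K_i$ is Proposition~\ref{prop.can}(a). For $\Kh_i\psi\in\Phi$ we have $\K_i\psi\in\Phi$, so Theorem~\ref{thm.fix}, the induction hypothesis and Proposition~\ref{prop.can} give
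\[
\sem{\Kh_i\psi}=c_ik_i\sem{\psi}=c_ik_i\at{\psi}=c_i\at{\K_i\psi}=\at{\Kh_i\psi}.
\]
Hence $\sem{\neg\phi}=\at{\phi_0}\neq\emptyset$, and $\phi$ is not valid.
\end{proof}

The decidability result of \cite{LW21} follows in the usual way.

\begin{theorem}
Satisfiability of \ELKh-formulas over finite models with perfect recall is decidable.
\end{theorem}

\begin{proof}
A satisfiable formula $\phi_0$ of length $n$ is consistent by Theorem~\ref{thm.sound}, so it is satisfied in $\M^\Phi$. This model has at most $2^{2n}$ states and $n$ actions. Letters outside $\phi_0$ are false everywhere in it, and agents outside $\phi_0$ have no actions and a single belief state. Up to renaming states and actions, there are finitely many such models. List those with perfect recall and apply Theorem~\ref{thm.mc}.
\end{proof}

\section{Conclusion}\label{sec.conc}

On finite models with perfect recall, $\Kh_i$ is $\K_i$ followed by a closure operator. Model checking computes this operator, soundness lists its elementary properties, and completeness identifies it in the canonical model. Each of the two assumptions enters the fixed point theorem once: perfect recall in the atomic case of Lemma~\ref{lem.upper}, and finiteness in the choice of a maximal set in Lemma~\ref{lem.lower}.

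The latter lemma also relies on the action modalities that \cite{LW21} allows in tests. It would be useful to know what can replace it when tests are purely epistemic, and whether the same approach shortens the treatment of the temporal extension in \cite{LW24}.

\end{document}
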